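# On the Optimal Ordering of Hyperparameters for Warm-Started Few-Shot Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Warm-started hyperparameter optimization (HPO) uses experience with $T$ source tasks to choose the few hyperparameters evaluated on a new target task. Ram (2022) showed that, with probability $1-\varepsilon$, the optimality gap of $k$ randomly chosen source optima is controlled by the distance from the target to its $n$-th nearest source task, where $n\approx\ln(1/\varepsilon)\,T/k$. We ask which ranks $n$ can be guaranteed with certainty by one list of hyperparameters, fixed before the target and the budget $k$ are known. We characterize all attainable sequences of ranks exactly, and show that adapting to the observed target losses attains no others. In particular, one list gives Ram's bound with $n=\lceil eT/(k+2)\rceil$ for every target and every budget simultaneously. The constant $e$ cannot be reduced, even by an adaptive randomized scheme with a sufficiently small constant failure probability.

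## 1 Introduction

Each evaluation of a hyperparameter (HP) configuration requires training a model, so a new task often receives only a few evaluations. A common warm start is a ranked list of HPs compiled from previously solved source tasks. The user goes down the list until the budget runs out and keeps the best result. The list must be compiled without knowing the target task or where the user will stop.

Ram (2022) analyses warm starts through a Wasserstein distance $\Delta_t$ between the target and each source task $t$. Sort these distances as $\Delta_{(1)}\le\dots\le\Delta_{(T)}$. For a $\beta$-Lipschitz loss, evaluating all $T$ source optima leaves an optimality gap of at most $2\beta\Delta_{(1)}$. A random sample of $k<T$ source optima leaves a gap of at most $2\beta\Delta_{(n(\varepsilon))}$ with probability $1-\varepsilon$, but the rank $n(\varepsilon)$ rises to $T-k+1$ as $\varepsilon\to0$. Ranking the source optima by aggregate loss removes the randomness. However, Ram's bound for that ranking involves the average of all the $\Delta_t$ and does not improve with $k$.

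**Motivation and contributions.** We ask how well a deterministic list can do on the scale used for random sampling: *for which ranks $n_k$ can the first $k$ entries guarantee a gap of at most $2\beta\Delta_{(n_k)}$, for all targets and all $k$?* Our contributions are as follows.

- We show that a sequence of ranks is attainable if and only if it satisfies an explicit covering condition (Theorems 4.1 and 5.1). The condition is the same for fixed lists and for adaptive schemes.
- We show that $n_k=\lceil eT/(k+2)\rceil$ is attainable (Corollary 4.2). The best constant we can extract from earlier techniques is $4$ in place of $e$. For a finite table of source losses, our list is computable in polynomial time.
- We prove that $e$ is optimal, even for adaptive randomized schemes with a small failure probability (Theorem 5.2). The optimal constant for a known budget is $1$, so not knowing the budget costs exactly a factor of $e$.
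- For deterministic schemes that evaluate only source optima, we show that the best multiplier is $4\beta$ rather than $2\beta$ (Corollary 4.3 and Proposition 5.1).

**Outline.** Section 2 reviews earlier work and §3 states the problem. We construct the lists in §4 and prove their optimality in §5. Limitations and conclusions follow in §6 and §7. Proofs are in the appendices.

## 2 Related Work

Rankings and portfolios of configurations are standard warm starts (Brazdil et al., 2003; Wistuba et al., 2015; Zimmer et al., 2020). Portfolios are usually built greedily, with guarantees on the average loss over the source tasks or over a distribution of tasks (Winkelmolen et al., 2020; Balcan et al., 2021). Following Ram (2022), we seek a guarantee for each individual target and assume no distribution of tasks.

The closest techniques come from fair clustering and voting, with source tasks in the role of voters. The combinatorial property we need is justified representation at every threshold. It was introduced as Rank-JR by Brill and Peters (2023) and carried to metric spaces by Kellerhals and Peters (2024). For one known budget it is achieved by the Greedy Capture algorithm of Chen et al. (2019). We borrow that algorithm's sweep through increasing thresholds, and our construction for a known budget is essentially theirs.

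Aziz et al. (2025) proved that exact Rank-JR cannot always hold for every prefix of one ordering. Hazon et al. (2026) prove a related impossibility in temporal voting, together with additive guarantees for single-crossing preferences. Micha and Kizilkaya (2026) restore existence by testing each prefix at a single threshold. To our knowledge, it was not known how far the group size must be relaxed for all prefixes and all thresholds to be satisfied together. Our results determine this factor (Corollary 5.1).

The usual way to handle an unknown budget is to concatenate solutions of geometrically increasing sizes. This is online bidding, whose optimal ratio is $4$ deterministically and $e$ in expectation (Chrobak et al., 2008). Applied to Greedy Capture, it guarantees a rank of about $4T/k$. The constant $e$ also appears as a limit when contract algorithms for many problems are interleaved (Bernstein et al., 2003). These results suggested the constant to us. We reach it deterministically by letting each list entry serve a range of budgets, and our main technical step shows that the competing demands on the entries can always be met.

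## 3 Preliminaries

We use the setting of Ram (2022) and write $[N]=\{1,\dots,N\}$.

**HPO tasks.** A task is a data distribution $D$ on $X\times Y$. Training with the HP $\theta\in\Theta$ on a sample $Z$ from $D$ produces a model $f_{\theta,Z}$. Let $P_\theta(D)$ be the law of $(y,f_{\theta,Z}(x))$ for an independent test point $(x,y)\sim D$. The loss $\ell:Y\times Y\to\mathbb R_+$ is $\beta$-Lipschitz for the sum metric on $Y\times Y$, and $L(\theta,D)$ is its mean under $P_\theta(D)$.

*Assumption 3.1.* The HP space $\Theta$ is compact and each $L(\cdot,D)$ is continuous.

**Source tasks and domain gaps.** The source distributions are $D_1,\dots,D_T$, and $\phi_t$ is a minimizer of $L(\cdot,D_t)$. For a target $D$ with optimal HP $\theta^\star$, let

$$\Delta_t:=\sup_{\theta\in\Theta}W_1\big(P_\theta(D),P_\theta(D_t)\big),$$

where $W_1$ is the 1-Wasserstein distance. Let $\Delta_{(n)}$ be the $n$-th smallest of these numbers.

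**Lemma 3.1** (Ram, 2022). *For all $\theta$ and $t$, $\;|L(\theta,D)-L(\theta,D_t)|\le\beta\Delta_t$.*

This follows by applying the Lipschitz bound on $\ell$ under an arbitrary coupling and taking the infimum. The following converse lets us specify hard instances by their loss functions.

**Lemma 3.2.** *For every finite $\Theta$ there are a learner and a $\beta$-Lipschitz loss such that each $g:\Theta\to[0,1]$ has a task $D_g$ with*

$$L(\theta,D_g)=\beta g(\theta),\qquad W_1\big(P_\theta(D_g),P_\theta(D_{g'})\big)=|g(\theta)-g'(\theta)|.$$

**Schemes and rank profiles.** A *scheme* knows the source tasks completely. It chooses $\theta_1,\theta_2,\dots$ in turn, and learns about the target only through the values $L(\theta_i,D)$. A *list* is a deterministic scheme that ignores these values. The optimality gap after $k$ evaluations is

$$\mathrm{gap}_k:=\min_{i\le k}L(\theta_i,D)-L(\theta^\star,D).$$

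A *rank profile* consists of a finite set $\mathcal B$ of budgets, with largest element $\bar k$, and a rank $n_k\in[T]$ for each $k\in\mathcal B$. It is *attainable with multiplier $C$* if, for every HPO problem with $T$ source tasks, some deterministic scheme satisfies

$$\mathrm{gap}_k\le C\beta\,\Delta_{(n_k)}\qquad\text{for every target and every }k\in\mathcal B.\tag{1}$$

The random-sampling bound of Ram (2022, Corollary 4.2), without local search, has multiplier $2$ and rank

$$n(\varepsilon)=\min\Big\{n:\tbinom{T-n}{k}\big/\tbinom Tk\le\varepsilon\Big\}.\tag{2}$$

For fixed $\varepsilon$ and $1\ll k\ll T$, this is asymptotic to $\ln(1/\varepsilon)\,T/k$.

**Best possible results.** Two limits apply even when the budget is known.

**Proposition 3.1.** *(i) No rank profile is attainable with a multiplier $C<2$. (ii) For all $k$, $n\in[T]$ and $C$, there are $T$ source tasks on which every randomized scheme has, for some target, $\Pr[\mathrm{gap}_k\le C\beta\Delta_{(n)}]\le k/\lfloor T/n\rfloor$.*

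We therefore ask which profiles are attainable with the best multiplier, $C=2$.

## 4 Ranked Lists

We call the positions of the list *slots*, and give slot $i$ a *weight* $q_i\in[T]$. Informally, a slot of weight $q$ is reserved for an HP that serves at least $q$ source tasks. The slots usable at budget $k$ are

$$I_k:=\{i\le k:\ q_i\le n_k\}.$$

The weights *cover* the rank profile if

$$\sum_{i\in I_k}q_i>T-n_k\qquad\text{for every }k\in\mathcal B.\tag{3}$$

Our general result allows a pruned HP space and approximate source losses. The proofs for this section are in Appendix B.

**Theorem 4.1.** *Suppose that some weights cover the rank profile. Let $\bar\Theta\subseteq\Theta$ be nonempty and compact, and let $s_1,\dots,s_T:\bar\Theta\to\mathbb R$ be continuous with $|s_t(\theta)-L(\theta,D_t)|\le\xi$ on $\bar\Theta$. Then there is a list $\theta_1,\dots,\theta_{\bar k}\in\bar\Theta$ such that, for every target $D$ and every $k\in\mathcal B$,*

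$$\min_{i\le k}L(\theta_i,D)\le\min_{\theta\in\bar\Theta}L(\theta,D)+2\xi+2\beta\Delta_{(n_k)}.\tag{4}$$

*In particular, the profile is attainable with multiplier $2$ by a list. If $\bar\Theta$ is finite, the list is computable from the weights and the values $s_t(\theta)$ in time polynomial in $|\bar\Theta|$, $T$ and $\bar k$.*

**The construction.** An *offer* is a pair $(\theta,A)$ of an HP $\theta\in\bar\Theta$ and a nonempty group $A\subseteq[T]$. Its *level* is $\max_{t\in A}s_t(\theta)$. If $\bar\Theta$ is finite, we use the $|\bar\Theta|T$ offers

$$\big(\theta,\{j:s_j(\theta)\le s_t(\theta)\}\big),\qquad\theta\in\bar\Theta,\ t\in[T].$$

Otherwise we use one offer for each group $A$, with $\theta$ minimizing the level.

All slots start empty. At any time, $U_k$ denotes the set of source tasks that belong to no group placed in the slots $1,\dots,k$. We process the offers $(\theta,A)$ in order of nondecreasing level:

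1. If $|A\cap U_k|<n_k$ for every $k\in\mathcal B$, discard the offer.
2. Otherwise, take the smallest $k\in\mathcal B$ with $|A\cap U_k|\ge n_k$. Among the empty slots of $I_k$, place the offer in one of largest weight.

At the end, $\theta_i$ is the HP in slot $i$, and any remaining slots are filled arbitrarily. The main point of the proof is that step 2 always finds an empty slot, although the budgets compete for the same slots. We now consider specific profiles.

**Known budget.** With a single budget, all weights can equal the desired rank.

**Corollary 4.1.** *For a given $k$, there is a list with $\mathrm{gap}_k\le2\beta\Delta_{(\lfloor T/(k+1)\rfloor+1)}$ for every target. For given $k$ and $n\in[T]$, there is a random list that, for each target, has $\mathrm{gap}_k\le2\beta\Delta_{(n)}$ with probability at least $\min\{1,k/\lfloor T/n\rfloor\}$.*

Both statements are exactly optimal by Proposition 3.1. Thus, for a known budget, the factor $\ln(1/\varepsilon)$ of random sampling improves to $1-\varepsilon$.

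**Unknown budget.** Now take weights $q_i\approx T/i$ and ranks $n_k\approx\rho T/k$. The slots usable at budget $k$ run from about $k/\rho$ to $k$, so their total weight is about $T\ln\rho$. This reaches $T$ at $\rho=e$.

**Corollary 4.2.** *For any $T$ source tasks there is one list such that, for every target and every $k\in[T]$,*

$$\mathrm{gap}_k\le2\beta\,\Delta_{(\lceil eT/(k+2)\rceil)}.\tag{5}$$

For $1\ll k\ll T$, this rank is smaller than (2) whenever $\varepsilon<e^{-e}\approx0.066$. Moreover, the probability in (2) refers to one target and one budget, whereas (5) always holds for all of them.

We can also compare with Ram's bound for the aggregate-loss ranking (Ram, 2022, Corollary 4.3). By the triangle inequality, that bound is at least $2\beta$ times the mean of the $\Delta_t$. By Markov's inequality, the right side of (5) is at most $(k+2)/(k+2-e)$ times this quantity. It can be arbitrarily smaller, because it ignores the distances to all but the nearest source tasks.

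*Remark.* The aggregate-loss ranking and the greedy portfolio have no guarantee of the form (1) at any rank up to $T-k$. In the notation of Lemma 3.2, let $\Theta=\{0,\dots,k\}$ and $g_t(\theta)=\mathbf 1[\theta\ne t]$ for $t\le k$. Give the other $T-k$ sources and the target the function $\mathbf 1[\theta\ne0]/T$. Each of the HPs $1,\dots,k$ saves $1$ in total source loss, while HP $0$ saves less than $1$. Both methods therefore omit HP $0$ and have a positive gap, although $\Delta_{(T-k)}=0$.

**Source best HPs.** The aggregate-loss ranking is computed from the $T^2$ cross-evaluations $L(\phi_j,D_t)$. The same table suffices for our construction.

**Corollary 4.3.** *From the values $L(\phi_j,D_t)$ one can compute, in polynomial time, a list of source optima such that, for every target and every $k\in[T]$,*

$$\mathrm{gap}_k\le2\beta\big(\Delta_{(1)}+\Delta_{(\lceil eT/(k+2)\rceil)}\big).$$

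**Surrogate functions.** The $s_t$ in Theorem 4.1 can also be the surrogate losses fitted on the source tasks. If they are continuous and have uniform error at most $\xi$, then (5) holds with an additional term $2\xi$. No estimate of the similarity between the target and the sources is needed.

## 5 Adaptive and Randomized Schemes

An adaptive scheme could try to identify the nearest source tasks from its first few evaluations. We show that this does not improve the worst case. The proofs for this section are in Appendix C.

**Theorem 5.1.** *For a rank profile with $J$ distinct ranks, the following are equivalent.*

1. *Some weights $q_1,\dots,q_{\bar k}\in[T]$ satisfy the covering condition (3).*
2. *The profile is attainable with multiplier $2$ by a list.*
3. *The profile is attainable with multiplier $2+\frac1{2J}$ by an adaptive scheme.*

In the hard instance, each group of source tasks has its own HP, and HPs of smaller groups serve their members better. An HP is useful at rank $n$ only if its group has at most $n$ members. Early budgets favour large groups, which cover the sources quickly, but these are useless at the smaller ranks of later budgets. The group sizes chosen by a successful scheme turn out to be covering weights.

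**Optimality of the constant.** The constant $e$ is not caused by small budgets, by rounding, or by insisting on zero failure probability.

**Theorem 5.2.** *For every $\rho\in(0,e)$ there are $\varepsilon>0$ and $C>2$, depending only on $\rho$, with the following property. For every $k_0$ and all sufficiently large $T$, there are $T$ source tasks on which every adaptive randomized scheme has, for some target and some budget $k\in[k_0,T]$,*

$$\Pr\big[\mathrm{gap}_k>C\beta\,\Delta_{(\lceil\rho T/k\rceil)}\big]\ge\varepsilon.$$

So, as $\varepsilon\to0$, the best constant for an unknown budget tends to $e$, while the constant $\ln(1/\varepsilon)$ of random sampling diverges.

**Source best HPs.** The list in Corollary 4.2 may contain HPs that are optimal for no single source task. This is unavoidable, and the multiplier $4$ implied by Corollary 4.3 is tight.

**Proposition 5.1.** *For all $k<T$ and $C<4$, there are $T$ source tasks on which every deterministic scheme that evaluates only source optima has $\mathrm{gap}_k>C\beta\Delta_{(T-k)}$ for some target.*

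**Proportional rankings.** Suppose that $T$ voters strictly rank a finite set of candidates. A set $W$ satisfies *Rank-JR with group size $n$* if the following holds for every $r$: whenever $n$ voters have a common candidate in their top $r$, one of them has a member of $W$ in their top $r$. The usual axiom takes $n=\lceil T/|W|\rceil$.

**Corollary 5.1.** *The candidates can always be ordered so that, for every $k$, the first $k$ satisfy Rank-JR with group size $\lceil eT/k\rceil$. This is false with any smaller constant in place of $e$.*

## 6 Limitations and Broader Impact Statement

**Limitations.** Our guarantees concern the worst case. For one fixed target, the nearest of $k$ random sources has expected rank $(T+1)/(k+1)$, so we do not claim that our list is better on average. Theorem 5.2 concerns multipliers near $2$ and small failure probabilities, and we do not determine the best constant outside that regime. The hard instances use finite HP spaces without geometric structure, so assumptions such as convexity may permit better ranks. On a continuous HP space, our construction solves $2^T-1$ min-max problems. For $\gamma$-Lipschitz losses one can instead use a finite $\delta$-net as $\bar\Theta$, which adds $\gamma\delta$ to the gap. Finally, we assume exact target evaluations and no meta-features.

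**Broader impact.** This work is theoretical. It may help in building default lists that also serve less common kinds of tasks. We see no specific risks.

## 7 Conclusion and Future Work

We determined which nearest-source guarantees a warm start can give across several budgets at the optimal multiplier. One covering condition describes them all, and a fixed list attains each of them. An unknown budget costs a factor of exactly $e$ in the rank. Natural next steps are to find the best constant for each fixed failure probability, and to guarantee several good HPs in every prefix, as ensemble methods require.

## A Technical results for §3

### A.1 Proof of Lemma 3.2

Let $X=[0,1]^\Theta$, $Y=[0,1]$ and $\ell(y,y')=\beta|y-y'|$. The HP selects a feature, so that $f_{\theta,Z}(x)=x[\theta]$. Let $D_g$ be the point mass at $(g,0)$. Then $P_\theta(D_g)$ is the point mass at $(0,g(\theta))$, and both identities follow. ∎

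From now on, we describe a hard instance by finitely many real functions on a finite set and take $\beta=1$. A common increasing affine map sends these functions into $[0,1]$ and scales all gaps and all $\Delta_t$ by the same factor. Placing the points of $\Theta$ far apart in $\mathbb R$ makes the losses $\gamma$-Lipschitz for any given $\gamma>0$. The instances therefore also satisfy the Lipschitz assumption of Ram (2022).

### A.2 Proof of Proposition 3.1

(i) Fix $k\in\mathcal B$, take $k+1$ HPs, and let every source loss be $0$. Answer the first $k$ evaluations with $1$. These answers agree with the target that equals $-1$ at one unevaluated HP and $1$ elsewhere. For this target, every $\Delta_t$ equals $1$ and $\mathrm{gap}_k=2$.

(ii) Let $m=\lfloor T/n\rfloor$ and assume $k<m$, since otherwise there is nothing to prove. Take $\Theta=[m]$ and $g_a(\theta)=\mathbf 1[\theta\ne a]$ for $a\in[m]$. Let each $g_a$ occur at least $n$ times among the sources. For the target $g_a$ we have $\Delta_{(n)}=0$, so success requires evaluating $a$.

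Fix the random seed. The scheme evaluates $a$ within $k$ steps on the target $g_a$ only if it does so when all answers are $1$. This holds for at most $k$ values of $a$. Averaging over the seed, some $a$ has success probability at most $k/m$. ∎

## B Technical results for §4

### B.1 The construction never runs out of slots

For $j\in\mathcal B$, let $F_j$ be the total weight of the currently empty slots in $I_j$. Note that $U_j\supseteq U_k$ whenever $j\le k$, and that each $U_j$ can only shrink over time.

**Lemma B.1.** *If (3) holds, then step 2 always finds an empty slot, and at all times*

$$|U_j|<n_j+F_j\qquad\text{for every }j\in\mathcal B.\tag{6}$$

*Proof.* Initially $|U_j|=T$ and all slots are empty, so (6) is the same as (3).

Suppose that (6) holds and that step 2 is applied to the offer $(\theta,A)$ with budget $k$. Then $n_k\le|U_k|<n_k+F_k$. Hence $F_k>0$, and $I_k$ has an empty slot. Let $i$ be the chosen slot, and use primes for values after the placement. Fix $j\in\mathcal B$.

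*Case 1: $i\notin I_j$.* Here $F_j'=F_j$ and $U_j'\subseteq U_j$, so (6) is preserved.

*Case 2: $i\in I_j$ and $j\le k$.* Here $F'_j=F_j-q_i$. Since $i\le j$, the set $U_j$ loses all of $A\cap U_j$, and

$$|A\cap U_j|\ge|A\cap U_k|\ge n_k\ge q_i.$$

So the left side of (6) falls by at least as much as the right side.

*Case 3: $i\in I_j$ and $j>k$.* Before the placement, every empty slot of $I_k$ has index at most $k<j$. By the choice of $i$, it also has weight at most $q_i\le n_j$. All these slots therefore lie in $I_j$, which gives $F_k\le F_j$. Hence

$$|U_j'|\le|U_k'|\le|U_k|-n_k<F_k\le F_j=F_j'+q_i\le F_j'+n_j.$$

Thus (6) is preserved in all cases. ∎

### B.2 Every large group is served

**Lemma B.2.** *Suppose that (3) holds and that $s_1,\dots,s_T$ are any continuous functions on $\bar\Theta$. For every $k\in\mathcal B$, every $S\subseteq[T]$ with $|S|\ge n_k$, and every $\theta\in\bar\Theta$, there are $i\le k$ and $t\in S$ with*

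$$s_t(\theta_i)\le\max_{j\in S}s_j(\theta).$$

*Proof.* Let $c=\max_{j\in S}s_j(\theta)$. Some offer has level at most $c$ and a group $A\supseteq S$. For finite $\bar\Theta$, take $(\theta,\{j:s_j(\theta)\le c\})$. Otherwise take the offer with group $S$.

Immediately after this offer is processed, we have $|A\cap U_k|<n_k$. Indeed, if this inequality failed beforehand, then step 2 used a budget of at most $k$. It therefore placed the offer in a slot of index at most $k$, making $A\cap U_k$ empty.

At that moment, $S\not\subseteq U_k$. So some $t\in S$ belongs to the group of an offer already placed in a slot $i\le k$. Offers are processed by nondecreasing level, so that offer has level at most $c$. Hence $s_t(\theta_i)\le c$. ∎

### B.3 Proof of Theorem 4.1

Fix a target $D$ and a budget $k\in\mathcal B$. Let $S$ consist of the $n_k$ nearest source tasks, and put $d=\xi+\beta\Delta_{(n_k)}$. By Lemma 3.1, $|s_j-L(\cdot,D)|\le d$ on $\bar\Theta$ for every $j\in S$.

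Let $\theta$ minimize $L(\cdot,D)$ over $\bar\Theta$, and take $i$ and $t$ from Lemma B.2. Then

$$L(\theta_i,D)\le s_t(\theta_i)+d\le\max_{j\in S}s_j(\theta)+d\le L(\theta,D)+2d.$$

This proves (4). Taking $\bar\Theta=\Theta$ and $s_t=L(\cdot,D_t)$ gives (1) with $C=2$. For finite $\bar\Theta$, we sort $|\bar\Theta|T$ offers and process each in $O(T\bar k)$ operations. ∎

### B.4 Proof of Corollary 4.1

Given $n$, let $m=\lfloor T/n\rfloor$. Take $\mathcal B=\{m\}$, $n_m=n$ and all weights equal to $n$. Condition (3) reads $mn>T-n$, which holds. By Theorem 4.1 there is a list of length $m$ in which, for each target, some entry has gap at most $2\beta\Delta_{(n)}$.

Evaluating $\min\{k,m\}$ positions chosen uniformly without replacement finds such an entry with probability at least $\min\{1,k/m\}$. For $n=\lfloor T/(k+1)\rfloor+1$ we have $m\le k$, so the whole list can be evaluated. ∎

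### B.5 Proof of Corollary 4.2

For all $i,k\ge1$, set

$$q_i=\lceil T/(i+1)\rceil,\qquad n_k=\lceil eT/(k+2)\rceil.$$

These numbers lie in $[T]$. Fix $k$, and let $x=(k+2)/e$ and $a=\lceil x\rceil$. Then $2\le a\le k+1$ and $n_k=\lceil T/x\rceil$. Every $i$ with $a\le i+1\le k+1$ belongs to $I_k$. Using $\ln(a/x)\le\ln(1+1/x)\le1/x$, we get

$$\sum_{i\in I_k}q_i\ \ge\ T\sum_{j=a}^{k+1}\frac1j\ >\ T\ln\frac{k+2}{a}\ =\ T\Big(1-\ln\frac ax\Big)\ \ge\ T-\frac Tx\ \ge\ T-n_k.$$

So (3) holds for every $k$, and Theorem 4.1 applies. ∎

### B.6 Proof of Corollary 4.3

Apply Theorem 4.1 with $\bar\Theta=\{\phi_1,\dots,\phi_T\}$, $\xi=0$ and the weights of §B.5. If $t$ is a nearest source task, then Lemma 3.1 and the optimality of $\phi_t$ give

$$L(\phi_t,D)\le L(\phi_t,D_t)+\beta\Delta_{(1)}\le L(\theta^\star,D_t)+\beta\Delta_{(1)}\le L(\theta^\star,D)+2\beta\Delta_{(1)}.$$

Substituting this into (4) proves the claim. ∎

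## C Technical results for §5

### C.1 The hard instance

Fix a number of *types* $N\le T$ and a set $\mathcal M\subseteq[N]$ of $J$ sizes. There is one HP $\theta_A$ for each nonempty $A\subseteq[N]$. For each type $t\in[N]$, define

$$g_t(\theta_A):=\begin{cases}\lambda(A)&t\in A,\\ J+1&t\notin A,\end{cases}\qquad\text{where }\lambda(A):=1+|\{m\in\mathcal M:m<|A|\}|.$$

All these values lie in $[1,J+1]$. Each of the $T$ source tasks has one of the losses $g_t$, and each type occurs at least $b=\lfloor T/N\rfloor$ times.

We say that $A$ *misses* $G$ if $A\cap G=\emptyset$ or $|A|>|G|$. For a deterministic scheme, let $\theta_{A_1},\theta_{A_2},\dots$ be its evaluations when every answer is $2J+1$. We call $A_1,A_2,\dots$ its *trace*.

**Lemma C.1.** *For each $G\subseteq[N]$ with $|G|\in\mathcal M$, there is a target $g_G$ with the following property. If the first $k$ sets in the trace of a deterministic scheme all miss $G$, then on this target*

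$$\mathrm{gap}_k>\Big(2+\frac1{2J}\Big)\Delta_{(b|G|)}.$$

*Proof.* Let $l=\lambda(G)\in[J]$ and $r=2J-l$, so that $J\le r<2J$. Define $g_G(\theta_G)=l-r$, and for $A\ne G$ define

$$g_G(\theta_A)=r+\min\Big\{l+1,\ \min_{t\in G}g_t(\theta_A)\Big\}.$$

Let $t\in G$. At $\theta_G$ we have $g_G-g_t=-r$. At every other HP,

$$0\le r+1-(J+1)\le g_G-g_t\le r.$$

So at least $b|G|$ source tasks are within distance $r$ of the target, and $\Delta_{(b|G|)}\le r$.

Suppose that $A$ misses $G$, so that $A\ne G$. If $A\cap G=\emptyset$, then $g_t(\theta_A)=J+1\ge l+1$ for all $t\in G$. If $|A|>|G|$, then $\lambda(A)\ge l+1$ because $|G|\in\mathcal M$, so again $g_t(\theta_A)\ge l+1$ for all $t\in G$. In both cases $g_G(\theta_A)=r+l+1=2J+1$.

By induction, the scheme follows its trace for $k$ steps on the target $g_G$ and sees only the value $2J+1$. Therefore

$$\mathrm{gap}_k\ge(2J+1)-(l-r)=2r+1>\Big(2+\frac1{2J}\Big)r.\qquad∎$$

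### C.2 Proof of Theorem 5.1

Statement 1 implies statement 2 by Theorem 4.1, and statement 2 clearly implies statement 3.

Assume statement 3. Use the hard instance with $N=T$ and $\mathcal M=\{n_k:k\in\mathcal B\}$, so that $b=1$. Let $A_1,A_2,\dots$ be the trace of a scheme that attains the profile on this instance, and set $q_i=|A_i|$.

Suppose that (3) fails at some $k\in\mathcal B$. Then the union of the $A_i$ with $i\in I_k$ has at most $T-n_k$ elements. Choose a set $G$ of size $n_k$ outside this union. For each $i\le k$, either $i\in I_k$ and $A_i$ is disjoint from $G$, or $|A_i|>n_k=|G|$. So $A_1,\dots,A_k$ all miss $G$, and Lemma C.1 contradicts the guarantee of the scheme. Hence these weights satisfy (3). ∎

### C.3 A bound on total coverage

**Lemma C.2.** *Let $u>1$ and $V>0$. Let $k_1<\dots<k_J$ be positive integers with $k_{j+1}=uk_j$, and put $m_j=V/k_j$. For any positive numbers $q_1,q_2,\dots$, let*

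$$\sigma_j:=\sum_{i\le k_j:\ q_i\le m_j}q_i.$$

*Then*

$$\min_{j\in[J]}\sigma_j\le\frac{uV}{e}\Big(1+\frac1{J\ln u}\Big).$$

*Proof.* Fix $i\le k_J$, and let $j_0$ be the least $j$ with $k_j\ge i$. Then $m_{j_0}\le V/\max\{i,k_1\}$.

Suppose that $q_i$ appears in exactly $d\ge1$ of the sums. Since the $m_j$ decrease, these sums have the indices $j_0,\dots,j_0+d-1$. Hence $q_i\le m_{j_0}u^{1-d}$. We have $du^{-d}\le1/(e\ln u)$ for all $d\ge0$, so the total contribution of $q_i$ is

$$d\,q_i\le\frac{uV}{e\ln u}\cdot\frac1{\max\{i,k_1\}}.$$

Finally,

$$\sum_{i\le k_J}\frac1{\max\{i,k_1\}}\le1+\ln\frac{k_J}{k_1}\le1+J\ln u.$$

Summing the contributions and dividing by $J$ bounds the mean of the $\sigma_j$, and hence their minimum. ∎

### C.4 Proof of Theorem 5.2

*Constants.* Fix a rational $\rho'\in(\rho,e)$. Choose an integer $p\ge1$ such that $u=1+1/p$ satisfies $\rho'u<e$. Then choose $J$ so large that

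$$\frac{\rho'u}{e}\Big(1+\frac1{J\ln u}\Big)=1-2\eta\quad\text{for some }\eta>0.$$

Put $m_j=p^j(p+1)^{J-j}$ for $j\in[J]$, and set

$$C=2+\frac1{2J},\qquad\varepsilon=\frac{\eta^{m_1}}J.$$

All these numbers depend only on $\rho$.

*Instance.* For a positive integer $M$, put $k_j=M(p+1)^jp^{J-j}$. Then $k_{j+1}=uk_j$, and the product $V=k_jm_j$ does not depend on $j$. Choose $M$ so that $N=V/\rho'$ is an integer, $\eta N\ge m_1$ and $k_1\ge k_0$.

Use the hard instance with $N$ types and $\mathcal M=\{m_1,\dots,m_J\}$. Since $m_j/N=\rho'/k_j>\rho/k_j$, all sufficiently large $T$ satisfy $T\ge\max\{N,k_J\}$ and

$$b\,m_j\ge\lceil\rho T/k_j\rceil\qquad\text{for all }j\in[J].\tag{7}$$

*A random target.* Draw $j$ uniformly from $[J]$, and then draw $G$ uniformly among the subsets of $[N]$ of size $m_j$. Do this independently of the scheme's random seed.

Fix the seed, and let $A_1,A_2,\dots$ be the resulting trace. By Lemma C.2 with $q_i=|A_i|$, some index $j^\ast$ has $\sigma_{j^\ast}\le(1-2\eta)N$. So there is a set $E$ of at least $2\eta N$ types that meets no $A_i$ with $i\le k_{j^\ast}$ and $|A_i|\le m_{j^\ast}$. The event that $j=j^\ast$ and $G\subseteq E$ has probability at least

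$$\frac1J\prod_{a=0}^{m_{j^\ast}-1}\frac{2\eta N-a}{N-a}\ \ge\ \frac{\eta^{m_1}}J=\varepsilon.$$

On this event, $A_1,\dots,A_{k_j}$ all miss $G$. Lemma C.1 and (7) then give

$$\mathrm{gap}_{k_j}>C\,\Delta_{(\lceil\rho T/k_j\rceil)}$$

on the target $g_G$.

The probability bound holds for every seed. Averaging over the seed shows that some fixed pair $(j,G)$ makes the scheme fail with probability at least $\varepsilon$. ∎

### C.5 Proof of Proposition 5.1

Choose $\delta\in(0,1)$ with $4-\delta>C$. Let $\Theta=\{\theta_0,\phi_1,\dots,\phi_T\}$, and define

$$g_t(\phi_t)=0,\qquad g_t(\theta_0)=\delta,\qquad g_t(\phi_j)=2\quad(j\ne t).$$

Then $\phi_t$ is the unique optimum of source $t$.

Answer the first $k$ evaluations with $3$. Let $G$ be the set of $t$ for which $\phi_t$ was not evaluated, so that $|G|\ge T-k$. The answers agree with the target that equals $3$ at the evaluated HPs, $1$ at $\phi_t$ for $t\in G$, and $\delta-1$ at $\theta_0$. For this target, $\Delta_t=1$ for every $t\in G$, while $\mathrm{gap}_k=4-\delta$. ∎

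### C.6 Proof of Corollary 5.1

Let $s_t(\theta)$ be the position of candidate $\theta$ in the ranking of voter $t$. Apply Lemma B.2 with the weights and ranks of §B.5, for all budgets up to the number of candidates. The first $k$ entries then satisfy Rank-JR with group size $\lceil eT/(k+2)\rceil$, and hence with any larger group size. Deleting repeated entries and appending the missing candidates only enlarges the set of candidates in each prefix. This gives the required ordering.

For $\rho<e$, take the parameters of §C.4. Let the $N$ types be the voters and the nonempty subsets of $[N]$ be the candidates. Increasing $M$ if necessary, there are at least $k_J$ candidates. Voter $t$ ranks the sets containing $t$ first, in order of increasing size, and then all other sets.

For any ordering $A_1,A_2,\dots$, Lemma C.2 gives, as in §C.4, an index $j$ and a set $G$ of size $m_j=\rho'N/k_j$ that all of $A_1,\dots,A_{k_j}$ miss. Let $r=\sum_{a=1}^{m_j}\binom{N-1}{a-1}$. The top $r$ candidates of each voter are exactly the sets of size at most $m_j$ that contain that voter. So every voter in $G$ has the candidate $G$ in their top $r$, and none has any of $A_1,\dots,A_{k_j}$ there. Since $|G|\ge\lceil\rho N/k_j\rceil$, this prefix violates Rank-JR with group size $\lceil\rho N/k_j\rceil$. ∎
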